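# One Square Shape Suffices: Complete Covariants for 3D Point Configurations from Matrices of a Single Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maennel, Unke and Müller proved that products of rectangular "matrix moments", with no bound on their shapes, give all polynomial $SO(3)$-covariants of point configurations. We ask what remains if all factors have one square shape $n\times n$. Algebraic completeness is lost, but topological completeness survives: the products span the commutant of the symmetry group of the configuration, and their traces determine the configuration up to rotation. The required size depends only on the maximal number $k$ of like atoms at the same distance from the center. If one such shell has a nonzero dipole, the exact threshold is $n=2k-1$, and adding all smaller rectangular shapes does not lower it. For arbitrary configurations $n=O(k^{3/2})$ suffices. If irreducible components may be extracted between multiplications, the optimal size is $\Theta(k)$.

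## Introduction

Machine learning models of molecules describe the neighborhood of an atom by features that are covariant under rotations. If inequivalent neighborhoods get the same invariants, no amount of training can tell them apart. This happens at low body order [2, 3], and it can be avoided with tensor products of unrestricted order and degree [4].

Maennel, Unke and Müller [1] replace the Clebsch–Gordan operations in such models by matrix multiplications. Their Theorem 5 says that nothing is lost. Its proof starts from a column vector and applies one rectangular matrix for each Clebsch–Gordan operation, so the shapes vary along the product and are not bounded. Implementations fix the shapes in advance. The fused tensor layers of E3x [5] use a single square shape, and the code in [1, Appendix E] reads out traces of square blocks. This raises the question of *whether one square shape can be complete, and how large it has to be*.

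We know of no earlier treatment of this question. Xie et al. [6] count the bilinear maps obtainable from one matrix product, which does not decide the completeness of iterated products. Dym et al. [7] obtain completeness with vector features alone, by passing messages between all pairs of atoms, whereas here the atoms are summed over once, before any multiplication. Classical invariant theory [8] says that traces of products determine our matrices up to simultaneous conjugation. The difficulty is to get from an arbitrary $n\times n$ conjugating matrix to a rotation of $\mathbb R^3$.

## Results and discussion

A *configuration* $S=(S_\gamma)$ is a nonempty finite set of points in $\mathbb R^3\setminus\{0\}$ with colors $\gamma$ from a finite set. Two configurations are *congruent* if a rotation in $SO(3)$ maps one to the other. We call $S$ *collinear* if it lies on a line through the origin.

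For a color $\gamma$ and a radius $t$, the corresponding *shell* is the set of directions
$$A=\{r/t: r\in S_\gamma,\ |r|=t\}\subset\mathbb S^2 .$$
Throughout, $k$ is an upper bound for the size of the shells. The number of shells is unrestricted.

Let $\mathcal H^{(l)}$ be the real irreducible representation of dimension $2l+1$, and let $Y_l:\mathbb R^3\to\mathcal H^{(l)}$ be the homogeneous spherical harmonics. We write $\ell(S)$ for the least $l\ge1$ such that $\sum_{r\in A}Y_l(r)\neq0$ for some shell $A$. So $\ell(S)=1$ unless every shell has its center of mass at the origin. For the regular tetrahedron, octahedron and icosahedron, $\ell=3,4,6$. In general $\ell(S)\le2\sqrt k$ (Lemma 3).

**Square moments:** Fix $n=2a+1$ and let $\rho$ be the representation on $\mathcal H^{(a)}=\mathbb R^n$. Under conjugation by $\rho$, the $n\times n$ matrices decompose as $\mathcal H^{(0)}\oplus\dots\oplus\mathcal H^{(2a)}$. Let $\iota_l$ be the embedding of $\mathcal H^{(l)}$ and $\pi_l$ the projection onto its image. The *moments* are the square matrix moments of [1]:
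$$M(S)=\iota_l\sum_{r\in S_\gamma}h(|r|)\,Y_l(r),\qquad 0\le l\le 2a .$$
Here $h$ ranges over a vector space of continuous radial functions that can take arbitrary values at finitely many positive radii, for example the polynomials in $|r|^2$. A *product* is a matrix product of any number of moments.

The *extended moments* are obtained from the moments by iterating the operations $M\mapsto\pi_j(M^2)$. Fused tensor layers can compute these without changing the shape.

**Rigidity:** We say that the size $n$ *resolves* $S$ if:

- **(R1)** every matrix commuting with all moments of $S$ is a linear combination of the $\rho(g)$ with $gS=S$;
- **(R2)** every configuration whose moments are simultaneously conjugate to those of $S$ is congruent to $S$.

**Theorem 1 (Rigidity).** *Let $S$ have at most $k$ points in each shell. An odd size $n$ resolves $S$ in each of the following cases:*

1. *$n\ge6\,\ell(S)\,k$, which holds in particular if $n\ge12k^{3/2}$;*
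2. *$\ell(S)=1$, $k\ge2$ and $n\ge2k-1$;*
3. *$n\ge138k$, and extended moments are used in place of moments.*

*In cases 1 and 3, let $S$ be non-collinear and $S'$ arbitrary. Then every $X$ with $XM(S)=M(S')X$ for all (extended) moments is a linear combination of the $\rho(g)$ with $gS=S'$.*

**General theorems:** Rigidity gives versions for one shape of two theorems of [1]; Appendix A has the exact statements. By the **Topological Completeness Theorem** (Theorem 2), traces of products distinguish non-congruent configurations. Away from collinear configurations, linear combinations of products also approximate every continuous covariant of degree at most $2a$. By the **Finiteness Theorem** (Theorem 3), the traces of $6K-5$ random products of the form $(I+M_1)\cdots(I+M_D)$ suffice for configurations of $K$ points.

**Limits of square shapes:** Algebraic completeness fails, even if all square sizes are used side by side (Theorem 4). Moreover, a product of two square matrices can miss a Clebsch–Gordan operation, because its coefficient is a $6j$-symbol. For example, $7\times7$ matrices miss $\mathcal H^{(5)}\otimes\mathcal H^{(5)}\to\mathcal H^{(3)}$, by a zero going back to Racah (see C.7). So the nonvanishing statement in [1, Appendix N] does not hold in general. Theorem 5 of [1] is unaffected, as it needs only matrix–vector products.

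**Optimal size:** The bound $2k-1$ cannot be lowered, even with all rectangular shapes up to $n\times n$ and any number of factors (Theorem 4). For instance, the largest blocks in the atomistic experiment of [1] are $11\times11$. This one shape resolves every configuration with $\ell=1$ and at most six atoms per shell. On the other hand, all shapes up to $11\times11$ together confuse two configurations of $7+6$ atoms.

**Method:** Suitable linear combinations of the moments of a shell have rank at most $k$. This forces a conjugating matrix to be a sum of at most $k$ rotated diagonal matrices. Moments of low degree are band matrices, and we use them to show that the diagonals are periodic up to a phase. Their Fourier components are the rotations we are looking for.

In summary, varying shapes are needed to obtain every polynomial, but not for separation or approximation. The necessary size is determined exactly for $\ell=1$, and up to a constant factor for bounded $\ell$ or for extended moments. One gap remains. For plain moments of configurations whose shells are all spherical designs of high strength, we do not know whether $k^{3/2}$ can be replaced by $k$. We make no claims about numerical conditioning.

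# Appendix

## Organization of the appendix

**A. General theorems.** Exact statements of Theorems 2–4.

**B. Some background from representation theory.** Weight vectors, band matrices, and the bound on $\ell(S)$.

**C. Proof of Theorem 1.** From conjugating matrices to rotations.

**D, E, F. Proofs of Theorems 2, 3 and 4.** Approximation, finitely many features, and counterexamples.

## A. General theorems

In Theorems 2 and 3, $\Omega$ is a rotation invariant set of configurations of $K$ points with prescribed colors, all of which are resolved by $n$. In Theorem 2 one may use extended moments throughout.

**Theorem 2 (Topological Completeness).**

1. *Two configurations in $\Omega$ are congruent if and only if all products have the same trace on them.*
2. *Let $\Omega$ be compact. Every continuous covariant $f:\Omega\to\mathbb R^{n\times n}$ is a uniform limit of linear combinations of products, with coefficients that are polynomials in traces of products.*
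3. *If moreover all $S\in\Omega$ are non-collinear and satisfy case 1 of Theorem 1 (case 3 for extended moments), then constant coefficients suffice.*

Applying $\pi_l$ gives the same statements for covariants with values in $\mathcal H^{(l)}$, $l\le2a$. For $l=0$, part 3 says that a linear readout of traces approximates every continuous invariant.

**Theorem 3 (Finiteness).** *Let $\Omega$ be semi-algebraic, $K\ge2$ and $D=2n^2$. Let $\mathcal M$ be the span of the moments whose radial function is a polynomial of degree less than $2K$ in $|r|^2$. For $\theta=(M_1,\dots,M_D)\in\mathcal M^D$ put*
$$F_\theta(S)=\operatorname{Tr}\big((I+M_1(S))\cdots(I+M_D(S))\big).$$
*For almost all $\theta_1,\dots,\theta_{6K-5}$, the invariants $F_{\theta_i}$ distinguish all congruence classes in $\Omega$.*

**Theorem 4 (Incompleteness).** *Let $k\ge2$.*

1. *If $n=2a+1<2k-1$, there are non-congruent $S,S'$ with $\ell=1$ and two shells of sizes $k$ and $k-1$, and unitary matrices $X_0,\dots,X_a$, such that*
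$$X_{a_2}M(S)=M(S')X_{a_1}$$
*for every matrix moment $M$ of [1] of shape $(2a_2+1)\times(2a_1+1)$ with $a_1,a_2\le a$. Hence every square product of these matrices, including every $1\times1$ product, has the same trace on $S$ and $S'$.*
2. *If $n\le k$, there are non-congruent configurations with two shells of size $k$ and identical extended moments.*
3. *Take polynomial radial functions and configurations of arbitrary size. Some invariant polynomial in $\sum_{r\in S_\gamma}Y_3(r)$ is not a polynomial in traces of products of square moments, even if different products may use different sizes.*

## B. Some background from representation theory

### B.1 Weight vectors

Put $N=n-1$ and $V=\mathcal H^{(a)}\otimes\mathbb C$. We identify $V$ with binary forms of degree $N$, written as polynomials of degree at most $N$ in one variable $u$. The vectors $e_s=u^s$, $0\le s\le N$, are an orthogonal basis, and the ladder operators are
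$$E=\partial_u,\qquad F=Nu-u^2\partial_u .$$
Let $o$ be the north pole. We parameterize the rotations $R_\zeta$ around $o$ by $|\zeta|=1$, so that $\rho(R_\zeta)e_s=\zeta^{s-a}e_s$.

For $r\in\mathbb S^2$ choose a rotation $g_r$ with $g_ro=r$, taking $g_o=1$, and put $e_s(r)=\rho(g_r)e_s$. The line through $e_s(r)$ does not depend on this choice.

**Lemma 1.** *If $B\subset\mathbb S^2$ and $d\,|B|\le n$, the vectors $e_s(b)$ with $b\in B$ and $s<d$ are linearly independent.*

*Proof.* As a binary form, $e_s(b)=\xi_b^{N-s}\eta_b^s$ for a basis $\xi_b,\eta_b$ of linear forms, and different $b$ give different points $[\xi_b]\in\mathbb P^1$. Identify a functional $\lambda$ on $V$ with the form $\xi\mapsto\lambda(\xi^N)$ of degree $N$. It kills the given vectors exactly if this form vanishes to order $d$ at each $[\xi_b]$. Such forms have codimension $d|B|$. ∎

### B.2 Band matrices

Let $W_l\subset\operatorname{End}V$ be the complexified image of $\iota_l$. It has the basis
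$$T_{l,m}=(\operatorname{ad}E)^{l-m}F^l,\qquad |m|\le l,$$
and
$$T_{l,m}e_s=\tau_{l,m}(s)\,e_{s+m},\qquad \rho(R_\zeta)T_{l,m}\rho(R_\zeta)^{-1}=\zeta^mT_{l,m}.$$
For $T\in W_l$ write $T=\sum_m c_m(T)T_{l,m}$ and $T^g=\rho(g)^{-1}T\rho(g)$.

We call $T$ *real* if it lies in the image of $\iota_l$. Then $T^*=(-1)^lT$. Since $T_{l,m}^*$ is a nonzero multiple of $T_{l,-m}$, there are constants $\kappa_{l,m}\ne0$ with
$$c_{-m}(T)=\kappa_{l,m}\,\overline{c_m(T)}\qquad\text{for real }T. \tag{1}$$

For $r=(x,y,z)$ let $w=x\pm iy$, with the sign for which $w(R_\zeta r)=\zeta w(r)$. The function $c_m(\iota_lY_l(r))$ is a nonzero harmonic polynomial of degree $l$ that $R_\zeta$ multiplies by $\zeta^m$. Up to nonzero constant factors, therefore,
$$c_l(\iota_lY_l(r))=w^l,\qquad c_{l-1}(\iota_lY_l(r))=zw^{l-1}. \tag{2}$$

For $0\ne T\in W_l$ with $l\ge1$ let
$$Z(T)=\{r\in\mathbb S^2:c_l(T^{g_r})=0\}.$$
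This is the zero set of $T$ as a binary form of degree $2l$; for real $T$ it consists of the endpoints of Maxwell's axes. Thus $1\le|Z(T)|\le2l$ and $gZ(T^g)=Z(T)$.

**Lemma 2.** *Let $1\le l\le N$.*

1. *$\tau_{l,l}(s)\ne0$ for $0\le s\le N-l$, and $\tau_{l,-l}(s)\ne0$ for $l\le s\le N$.*
2. *$\tau_{l,l-1}(s)\ne0$ if $2s+l\le N$.*
3. *$\tau_{l,m}(s)\neq0$ for all $0\le m\le l$ if $l(l+1)s<N$.*

*Proof.* Write $(x)_j=x(x-1)\cdots(x-j+1)$. We have $\tau_{l,l}(s)=(N-s)_l$, and $T_{l,-l}$ is a nonzero multiple of $E^l$. This gives 1. Part 2 follows from
$$\tau_{l,l-1}(s)=(s+l)(N-s)_l-s(N-s+1)_l=l\,(N-s)_{l-1}(N-2s-l+1).$$
For 3, Newton's expansion of $(N-s)_l$ in the polynomials $(s)_i$ gives
$$F^l=\sum_i(-1)^i\binom li(N-i)_{l-i}\,u^{l+i}\partial_u^i .$$
Since $\operatorname{ad}E$ differentiates the coefficients,
$$\tau_{l,m}(s)=\sum_{i=0}^{\min(l,s)}(-1)^it_i,\qquad t_i=\binom li(N-i)_{l-i}\frac{(l+i)!}{(m+i)!}(s)_i>0 .$$
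The terms decrease strictly, because
$$\frac{t_{i+1}}{t_i}=\frac{(l-i)(l+i+1)(s-i)}{(i+1)(m+i+1)(N-i)}\le\frac{l(l+1)s}N<1 .$$
So the alternating sum is positive. ∎

### B.3 The first nonzero moment

The next lemma is the usual lower bound for the size of spherical designs [9].

**Lemma 3.** *$\ell(S)^2\le4k$.*

*Proof.* Let $A$ be a nonempty shell and $d=\lfloor\sqrt k\rfloor$. Polynomials of degree at most $d$ on $\mathbb S^2$ form a space of dimension $(d+1)^2>k$, so some nonzero $P$ vanishes on $A$. If $\ell(S)>2d$, the mean of $P^2$ over $A$ would equal its mean over the sphere, which is positive. ∎

## C. Proof of Theorem 1

### C.1 Intertwiners and anchors

An *intertwiner* from $S$ to $S'$ is a complex matrix $X$ with $XM(S)=M(S')X$ for all moments $M$. Then $X^*$ is an intertwiner from $S'$ to $S$. We call $X$ *geometric* if it is a linear combination of the $\rho(g)$ with $gS=S'$.

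To prove (R1) and (R2), it suffices to show that $X$ is geometric whenever $S'=S$ or $X$ is invertible. We may rotate $S$ and $S'$ freely, multiplying $X$ by the corresponding $\rho(g)$.

Below, $A$ and $A'$ always denote shells of $S$ and $S'$ with the same color and radius. Put $T_l(A)=\iota_l\sum_{r\in A}Y_l(r)$. The radial functions can isolate any one of the radii in $S$ and $S'$, so an intertwiner satisfies
$$XT_l(A)=T_l(A')X\qquad(0\le l\le N).$$

**Definition.** Let $r\in\mathbb S^2$ and let $B\subset\mathbb S^2$ be finite. The matrix $X$ is *anchored at* $(r,B)$ if
$$Xe_s(r)\in\operatorname{span}\{e_s(b):b\in B\}\qquad\text{for all }s .$$

For example, a linear combination of $\rho(g)$ with $gr\in B$ is anchored at $(r,B)$.

**Lemma 4.** *Let $X\neq0$ be an intertwiner. Then $|A|=|A'|$, and $X$ is anchored at $(r,A')$ for every $r\in A$.*

*Proof.* The first claim is the case $l=0$. The $n$ matrices $\iota_lY_l(o)$ are linearly independent and commute with all $\rho(R_\zeta)$, so they are a basis of the diagonal matrices. By covariance, the orthogonal projection $\Pi_s(r)$ onto $e_s(r)$ is therefore a linear combination of the $\iota_lY_l(r)$, with coefficients independent of $r$. Summing over a shell gives
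$$X\sum_{r\in A}\Pi_s(r)=\sum_{b\in A'}\Pi_s(b)\,X. \tag{3}$$
The range of a sum of orthogonal projections is the sum of their ranges. So (3) gives the second claim. ∎

### C.2 From anchors to rotations

**Lemma 5.** *Let $X$ be anchored at $(o,B)$, where $B\neq\emptyset$ and $n\ge3L|B|$. Let $\mathcal P$ be a set of pairs $(T,T')$ with $XT=T'X$, each consisting of two real elements of one $W_l$ with $1\le l\le L$. Suppose that some pair $(T_*,T_*')\in\mathcal P$, of degree $p$, has $c_p(T_*)\ne0$. Then there is a finite set $\Gamma\subset SO(3)$ with the following properties.*

1. *Let $g\in\Gamma$, let $(T,T')\in\mathcal P$ have degree $l$, and let $0\le m\le l$. If $\tau_{l,m}(s)\ne0$ for all $s<p$, then $c_m(T'^g)=c_m(T)$.*
2. *If $T_*'^{\,g}=T_*$ for all $g\in\Gamma$, then $X\in\operatorname{span}\rho(\Gamma)$.*

*Proof.* Write $Xe_s=\sum_{b\in B}\varphi_b(s)e_s(b)$. For a pair of degree $l$, put $c_m=c_m(T)$ and $c_m^b=c_m(T'^{g_b})$. Then $XTe_s=T'Xe_s$ reads
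$$\sum_{b,m}\tau_{l,m}(s)\big(c_m\varphi_b(s+m)-c_m^b\varphi_b(s)\big)\,e_{s+m}(b)=0 .$$
For $s<2L$ only indices $s+m<3L$ occur. By Lemma 1,
$$\tau_{l,m}(s)\big(c_m\varphi_b(s+m)-c_m^b\varphi_b(s)\big)=0\qquad(s<2L,\ s+m\ge0). \tag{4}$$

Discard all $b$ for which $\varphi_b$ vanishes on $\{0,\dots,p-1\}$. For a remaining $b$, apply (4) to $(T_*,T_*')$. With $m=p$, Lemma 2.1 gives
$$\varphi_b(s+p)=\omega_b\varphi_b(s)\quad(s<2L),\qquad\omega_b=c_p^b/c_p .$$
Choose $s<p$ with $\varphi_b(s)\ne0$. Taking $m=-p$ at the index $s+p$ gives $c_{-p}=\omega_bc_{-p}^b$. By (1), this means $|\omega_b|^2=1$. Hence
$$\varphi_b(s)=\sum_{\zeta^p=\omega_b}\alpha_{b,\zeta}\,\zeta^s\qquad(s<2L+p),$$
where all $\zeta$ have modulus one. Let
$$\Gamma=\{g_bR_\zeta:\alpha_{b,\zeta}\ne0\},\qquad \widetilde X=\sum_{b,\zeta}\alpha_{b,\zeta}\,\zeta^a\rho(g_bR_\zeta).$$
Then $Xe_s=\widetilde Xe_s$ for $s<p$.

Under the assumption of part 1, equation (4) gives
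$$\sum_\zeta\alpha_{b,\zeta}(c_m\zeta^m-c_m^b)\,\zeta^s=0\qquad(s=0,\dots,p-1).$$
This is a Vandermonde system, so $c_m^b=\zeta^mc_m$ whenever $\alpha_{b,\zeta}\ne0$. Since $c_m(T'^{g_bR_\zeta})=\zeta^{-m}c_m^b$, part 1 follows.

Under the assumption of part 2, $(X-\widetilde X)T_*=T_*'(X-\widetilde X)$. So the kernel of $X-\widetilde X$ is invariant under $T_*$, and it contains $e_0,\dots,e_{p-1}$. For $s\le N-p$, the vector $T_*e_s$ is a nonzero multiple of $e_{s+p}$ plus basis vectors of smaller index. By induction the kernel is $V$. ∎

### C.3 Small anchors suffice

**Lemma 6.** *Let $S$ be non-collinear. An intertwiner $X\neq0$ that is anchored at $(r,B)$ with $n\ge3k|B|$ is geometric.*

*Proof.* Rotate $S$ so that $r=o$. Let $L=k$, and let $\mathcal P$ consist of all pairs $(T_l(A),T_l(A'))$ with $1\le l\le k$. Some shell contains a point with $w\neq0$. By Newton's identities, one of its first $k$ power sums $\sum_Aw^p$ is nonzero. By (2), Lemma 5 applies.

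For $s<p\le k$ and $l\le k$ we have $2s+l\le3k-2\le N$. So by Lemma 2 we may use Lemma 5.1 with $m=l$ and with $m=l-1$. Thus, for $g\in\Gamma$, the sets $A$ and $g^{-1}A'$ have the same cardinality and the same sums
$$\sum w^l,\qquad\sum zw^{l-1}\qquad(1\le l\le k).$$
The first sums determine the multiset of values of $w$. There are at most $k$ distinct values, so the second sums determine the total of the heights $z$ above each value. Above a given $w$ the sphere has at most two points, of opposite heights, and a subset of these is determined by its cardinality and total height.

Hence $gA=A'$ for all shells, so $gS=S'$. Now Lemma 5.2 gives the claim. ∎

### C.4 Shrinking the anchor

Lemmas 4 and 6 alone would need $n\ge3k^2$. We do better by first using one matrix of low degree to make the anchor smaller.

**Proposition 7.** *Let $S$ be non-collinear and $X$ an intertwiner. Suppose that $XT=T'X$ for real $T,T'\in W_l$, where $T\ne0$ and $1\le l^2\le4k$. If $n\ge6lk$, then $X$ is geometric.*

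*Proof.* Let $X\ne0$. By Lemma 6 it suffices to find an anchor with $|B|\le2l$. Take a nonempty shell $A$. If $A\subseteq Z(T)$, then $|A'|=|A|\le2l$, and Lemma 4 provides the anchor.

Otherwise rotate $S$ and $T$ so that $o\in A\setminus Z(T)$. Apply Lemma 5 with $B=A'$, $L=p=l$ and $\mathcal P=\{(T,T')\}$. For $s<l$,
$$l(l+1)s<l^3\le4lk\le N .$$
So Lemmas 2.3 and 5.1 give $c_m(T'^g)=c_m(T)$ for all $m\ge0$ and $g\in\Gamma$. By (1), $T'^g=T$, and Lemma 5.2 gives $X\in\operatorname{span}\rho(\Gamma)$. In particular $\Gamma\neq\emptyset$ and $T'\ne0$.

Every $g\in\Gamma$ maps $Z(T)$ onto $Z(T')$. Therefore $X$ is anchored at $(r,Z(T'))$ for any $r\in Z(T)$, and $|Z(T')|\le 2l$. ∎

Take $l=\ell(S)$ and a nonzero $T=T_l(A)$. By Lemma 3, this proves case 1 of Theorem 1 for non-collinear $S$, including the last assertion.

### C.5 Collinear configurations

**Lemma 8.** *Every odd $n\ge3$ resolves every collinear configuration.*

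*Proof.* We may assume that all shells are subsets of $\{\pm o\}$.

For (R1), suppose first that some shell is a single point. By (3), $X$ is diagonal, and the $\rho(R_\zeta)$ span the diagonal matrices. Otherwise all nonempty shells equal $\{\pm o\}$, and (3) shows that $X$ preserves each $\operatorname{span}(e_s,e_{N-s})$. So $X$ is the sum of a diagonal and an antidiagonal matrix. Such matrices are spanned by the images of the $R_\zeta$ and of the half turns exchanging $\pm o$, all of which preserve $S$.

For (R2), conjugation preserves shell sizes and linear relations among the $T_l(A)$. A two-point shell has $T_1(A)=0$, so $A'$ is an antipodal pair. The matrix $T_2(A)/|A|$ is the same for all nonempty shells, so this also holds for $S'$. Since $Y_2(b)$ determines $\pm b$, the configuration $S'$ is collinear. Finally, the relations $T_1(A_1)=\pm T_1(A_2)$ between one-point shells determine which of them lie on the same side. ∎

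### C.6 The exact threshold for a nonzero dipole

We prove case 2 for non-collinear $S$. Let $X\ne0$ be an intertwiner, and assume that $X$ is invertible or $S'=S$.

Some shell has $T_1(A)\ne0$, and $T_1(A')$ has the same eigenvalues. So the vector sums of $A$ and $A'$ have the same length. Rotate both configurations so that these sums point to $o$, using the same rotation if $S'=S$. Then $T_1(A)=T_1(A')$ is diagonal with distinct entries, so $Xe_s=\varphi(s)e_s$. Comparing matrix entries now gives (4), with $B=\{o\}$, for all shells and without the restriction $s<2L$.

Let $p\ge1$ be minimal such that some shell of $S$ has $\sum_Aw^p\ne0$. Then $p\le k\le N$, and $\varphi(s+p)=\omega\varphi(s)$ for $s\le N-p$. If $S'=S$, then $\omega=1$. Otherwise $\varphi(0)\ne0$, and $|\omega|=1$ follows as in Lemma 5. Thus
$$X=\sum_{\zeta\in\Lambda}\alpha_\zeta\,\rho(R_\zeta),\qquad\alpha_\zeta\ne0,\quad\Lambda\subseteq\{\zeta:\zeta^p=\omega\}.$$
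Moreover, all shells satisfy
$$\sum_{A'}z=\sum_Az,\qquad\sum_{A'}w^l=\sum_Aw^l=0\quad(1\le l<p),\qquad\sum_{A'}w^p=\omega\sum_Aw^p. \tag{5}$$
This is trivial if $S'=S$, and otherwise it is (4) at $s=0$.

Let $r\in A\setminus\{\pm o\}$ and $C=\{R_\zeta r:\zeta\in\Lambda\}$. We claim that $C\subseteq A'$. The vector $Xe_0(r)$ is a combination of the $e_0(c)$, $c\in C$, with all coefficients nonzero. By Lemma 4 it also lies in the span of the $e_0(b)$, $b\in A'$. If $|C\cup A'|\le2k-1$, Lemma 1 proves the claim.

In the remaining case $|\Lambda|=p=|A'|=k$ and $C\cap A'=\emptyset$. By (5), the values of $w$ on $A$ are the $k$-th roots of $w(r)^k$, and those on $A'$ are the $k$-th roots of $\omega w(r)^k$. The latter are also the values on $C$. So disjointness forces every point of $A'$ to have height $-z(r)\neq z(r)$. The points of $A$ have heights $\pm z(r)$, and at least one has height $z(r)$. This contradicts the first equation of (5), and the claim follows.

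The same argument applies to $X^*$. Hence each $R_\zeta$ with $\zeta\in\Lambda$ maps $A\setminus\{\pm o\}$ onto $A'\setminus\{\pm o\}$. The two shells have equal cardinality and equal total height, so they also contain the same poles. Thus $R_\zeta S=S'$, and $X$ is geometric. ∎

### C.7 Lowering the degree by squaring

By [10, Eq. (7.1.1)], the bilinear map $(f,f')\mapsto\pi_j(\iota_lf\cdot\iota_lf')$ is the Clebsch–Gordan operation times a nonzero constant times the $6j$-symbol
$$\sigma_j=\begin{Bmatrix}j&l&l\\a&a&a\end{Bmatrix}.$$
For $0\le j\le l\le N$ put
$$d_j=(2j+1)\big(2l(l+1)-j(j+1)\big),\qquad\beta_j=\big((2l+1)^2-j^2\big)(n^2-j^2).$$
We have $\sigma_0\ne0$. Set $v_j=(-1)^jj!\sqrt{\beta_1\cdots\beta_j}\;\sigma_j/\sigma_0$. The closed forms for $\sigma_0,\sigma_1$ [10] and the three-term recursion for $6j$-symbols [11] become
$$v_0=1,\qquad v_1=d_0,\qquad v_{j+1}=d_jv_j-j^2\beta_jv_{j-1}. \tag{6}$$
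For $l=5$ and $n=7$ this gives $1,\ 60,\ 4680,\ 0$, which is the zero mentioned in the main part.

**Lemma 9.** *If $n\ge3l(l+1)$, then $\sigma_j\ne0$ for all even $j\le l$.*

*Proof.* Put $\delta=2l(l+1)$ and $x_j=v_j/v_{j-1}$. For $j<l$,
$$\beta_j\ge3l(l+1)\cdot8l^2(l+1)^2\ge2(2j+1)(j+2)\,\delta^2 .$$
We show by induction that $0<x_j\le2\delta j^2$ for odd $j<l$. This holds for $x_1=\delta$. Given it for $j$, we have
$$\epsilon:=\frac{d_jx_j}{j^2\beta_j}\le\frac1{j+2},\qquad x_{j+1}=-(1-\epsilon)\frac{j^2\beta_j}{x_j}<0 .$$
In particular $v_{j+1}\neq0$. If $j+2<l$, then (6) and $\beta_{j+1}\le\beta_j$ give
$$0<x_{j+2}=d_{j+1}+\frac{(j+1)^2\beta_{j+1}\,x_j}{(1-\epsilon)j^2\beta_j}\le\delta(2j+3)+2\delta(j+1)(j+2)\le2\delta(j+2)^2 .\qquad∎$$

**Lemma 10.** *Let $l\ge24$ and $n\ge3l(l+1)$, and let $T\in W_l$ be real and nonzero. Then $\pi_j(T^2)\ne0$ for some $j$ with $1\le j\le2\lceil l^{3/4}\rceil<l$.*

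*Proof.* Put $d=\lceil l^{3/4}\rceil$. Then $2d<2l^{3/4}+2<l$. Scale and rotate so that $T=\iota_lf$ with $|f|=1$ and $o\in Z(T)$. Let $J$ be the weight operator on $\mathcal H^{(l)}\otimes\mathbb C$, with eigenvalues $-l,\dots,l$. By (1), $f$ has no components of weight $\pm l$.

Suppose the claim fails. By Lemma 9, the matrix $ff^{\mathsf T}$ has no components of even degree $2,\dots,2d$. Being symmetric, it has none of odd degree. A polynomial $q(J)$ of degree at most $2d$ has only components of degree at most $2d$. Therefore
$$\langle f,q(J)f\rangle=\frac1{2l+1}\sum_{\mu=-l}^lq(\mu).$$
Take $q(\mu)=C_d(\mu/(l-1))^2$, where $C_d$ is the Chebyshev polynomial. The left side is at most 1. Since $C_d(1+x)\ge1+d^2x$ for $x\ge0$, the terms $\mu=\pm l$ contribute at least $2(1+\sqrt l)^2/(2l+1)>1$ to the right side. All other terms are nonnegative, a contradiction. ∎

Now let $n\ge138k$. By Lemma 3, $3l(l+1)\le24k\le n$ for $1\le l\le\ell(S)$. Start with a moment of degree $\ell(S)$ that is nonzero at $S$, and apply Lemma 10 while the degree is at least 24. After $O(\log\log k)$ steps we have an extended moment of degree $1\le l\le\min(23,\ell(S))$ that is nonzero at $S$.

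Since $6lk\le138k$, Proposition 7 proves case 3 for non-collinear $S$. Together with Lemma 8, this completes the proof of Theorem 1. ∎

## D. Proof of Theorem 2

**Part 1.** Each moment is symmetric or antisymmetric. So the moments of a configuration define a semisimple representation of the free algebra with one generator for each moment. Semisimple representations with equal traces are isomorphic (see [8]), and (R2) applies. The converse is clear.

**Part 2.** By (R1) and the double commutant theorem, the products evaluated at $S$ span all matrices that commute with the symmetries of $S$. By covariance, $f(S)$ is such a matrix. Taking real parts, we find a real linear combination $P_S$ of products with $P_S(S)=f(S)$.

The sets $\{\|P_S-f\|<\epsilon\}$, for the operator norm, are open and invariant, and they cover $\Omega$. Combine finitely many $P_S$ with a subordinate invariant partition of unity. By part 1 and the Stone–Weierstrass theorem on $\Omega/SO(3)$, the functions in this partition are uniform limits of polynomials in traces.

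**Part 3.** We use a standard noncommutative Stone–Weierstrass argument. Let $\mathcal B$ be the closed real span of the products. It suffices to show that $\psi I\in\mathcal B$ for every continuous invariant $\psi:\Omega\to[0,1]$.

Let $S,S'\in\Omega$ be non-congruent. By Theorem 1 there is no nonzero intertwiner in either direction. So the double commutant theorem on $V\oplus V$ gives $P\in\mathcal B$ with $P(S)=I$ and $P(S')=0$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that is 0 near 0 and 1 near 1. Then $\chi(P^{\mathsf T}P)\in\mathcal B$ equals $I$ near $S$ and 0 near $S'$.

Let $C_0,C_1\subset\Omega$ be disjoint, closed and invariant. For $S\in C_1$, a finite product $Q_S$ of such elements vanishes on $C_0$ and equals $I$ near $S$. For suitable finitely many $S$, the element $Q=I-\prod_S(I-Q_S)$ is 0 on $C_0$ and $I$ on $C_1$. Replacing $Q$ by $\chi(Q^{\mathsf T}Q)$, we also get $0\le Q\le I$.

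Choose such a $Q_i$ for $C_0=\{\psi\le(i-1)/q\}$ and $C_1=\{\psi\ge i/q\}$, where $i=1,\dots,q$. Then $\|\psi I-\frac1q\sum_iQ_i\|\le1/q$. ∎

Collinear configurations have to be excluded in part 3. If all points lie on the $z$-axis, the middle diagonal entry of a product does not change when one point $r$ is replaced by $-r$.

## E. Proof of Theorem 3

Let $S,S'\in\Omega$ be non-congruent. They involve at most $2K$ radii, so $\mathcal M$ already gives all pairs $(M(S),M(S'))$. These pairs generate an algebra of dimension at most $2n^2$, which is therefore spanned by words of length at most $D$. By Theorem 2.1, one such word has different traces on $S$ and $S'$. Taking its factors from a basis of $\mathcal M$, the difference of these traces is a coefficient of the polynomial $\theta\mapsto F_\theta(S)-F_\theta(S')$. So this polynomial is nonzero.

We finish with the dimension count of Dym and Gortler [12]. Every configuration can be rotated so that its first point lies on the $z$-axis and its second in the $xz$-plane. Such configurations form a set of dimension at most $3K-3$. Put $q=6K-5$ and $e=\dim\mathcal M^D$.

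Consider the tuples $(S,S',\theta_1,\dots,\theta_q)$ in which $S,S'\in\Omega$ are non-congruent, are in this position, and satisfy $F_{\theta_i}(S)=F_{\theta_i}(S')$ for all $i$. They form a semi-algebraic set of dimension at most
$$2(3K-3)+q(e-1)<qe .$$
Its projection to the parameters has measure zero. ∎

## F. Proof of Theorem 4

**Part 1.** We use two coaxial rings, with which Domina and Ceriotti [3] defeat any fixed pair of cutoffs for degree and body order. To treat all body orders at once, we add the graph argument behind the sharpness of the Fine–Wilf theorem [13].

Let $S$ have two shells of different radii, a regular $k$-gon and a regular $(k-1)$-gon on the circle $z=1/2$ of $\mathbb S^2$. Then $\ell(S)=1$. Obtain $S'$ by applying $R_\zeta$ to the second shell. A congruence must fix the dipole direction $o$ and preserve the $k$-gon, so $S$ and $S'$ are non-congruent for all but finitely many $\zeta$.

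Index the weight vectors of $\mathcal H^{(0)},\dots,\mathcal H^{(a)}$ by $\mu\in\{-a,\dots,a\}$, so that $R_\zeta$ acts by $\zeta^\mu$. A matrix moment of the first shell changes $\mu$ only by $0$ or $\pm k$. One of the second shell changes it only by $0$ or $\pm(k-1)$, since $2a<2(k-1)$. So it suffices to find phases $\varphi(\mu)$ with
$$\varphi(\mu+k)=\varphi(\mu),\qquad\varphi(\mu+k-1)=\zeta^{k-1}\varphi(\mu)$$
whenever both arguments are in range. Each $X_{a_1}$ then acts by $\varphi(\mu)$ on weight $\mu$.

Modulo $2k-1$, both steps are $\pm k$, and $k$ generates $\mathbb Z/(2k-1)$. The constraints are therefore edges of a single cycle of length $2k-1$. Since $n<2k-1$, a vertex of this cycle is missing. The constraint graph is a forest, so the phases exist.

**Part 2.** Use two $k$-gons in the same construction. For $l\le N<k$, their moments have only components with $m=0$. Twisting one ring changes no moment, and hence no extended moment.

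**Part 3.** The coordinates of the features $\sum_{r\in S_\gamma}|r|^{2j}Y_l(r)$ are algebraically independent on configurations of arbitrary size. Indeed, take finitely many of the nonconstant polynomials being summed. No nontrivial linear combination of them is constant, so for every sufficiently large number of points the map to their sums has a surjective differential somewhere. Its image then has nonempty interior. The remaining features are the numbers $|S_\gamma|$, which can be arbitrary large integers.

The complexification of $\mathcal H^{(3)}$ is the space of binary sextics, which has an invariant of degree 15 [14]. So $\mathcal H^{(3)}$ has a nonzero real invariant $P$ of degree 15. Suppose that $P(f)$, for $f=\sum_{r\in S_\gamma}Y_3(r)$, were a polynomial in traces of products of square moments. By independence we may set all other features to zero in this identity. Then $P(f)$ is a polynomial in traces $\operatorname{Tr}((\iota_3f)^j)$ of various sizes. The matrices $\iota_3f$ are antisymmetric, so these traces vanish for odd $j$. Hence $P$ is even, a contradiction. ∎
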